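# Short Proofs for the Leap Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikitin's Leap Gradient Algorithm minimizes a univariate real analytic function by running a recursive search on a polynomial built from central differences. The method rests on an exact formula for the error of this polynomial. This paper proves the formula in a few lines by expanding in the step size, for every function with enough derivatives. It also gives a short proof, with an explicit error bound, that the recursive search finds the global minimum of a polynomial.

## 1 Introduction

A descent method for a nonconvex function of one variable can stop at a minimum that is only local. The Piyavskii–Shubert method [7], [8] avoids this by refining a lower bound built from a Lipschitz constant. The tunneling method [5] alternates descent with a search for a lower valley. The method of [1] first averages the function until it is convex and then follows the minimizer as the averaging is removed.

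The Leap Gradient Algorithm (LGA) of Nikitin [6] leaves a local minimum along the secant of least slope. For a polynomial, that slope is a polynomial of lower degree, so LGA can call itself. An analytic function is first replaced by a Taylor polynomial with central differences in place of derivatives. We regard the exact error formula for this replacement, Theorem 4 of [6], as the main theorem. Its companion is Theorem 3, the correctness of LGA for polynomials. We know of no proofs of these theorems other than the original ones.

The original proof of Theorem 4 uses three inductions with binomial sums to evaluate differences of monomials. It then moves the difference operator through a remainder integral and through the derivatives inside it. None of this is needed: each error term is already the Taylor remainder of a single function of the step size. For Theorem 3, we remove the case analysis of quadratics and account for the inexactness of the recursive calls, which the induction in [6] leaves out.

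The tools are classical. The representation of an iterated difference as a mean of a derivative over a cube goes back to Genocchi (see [3, §9]). Symmetry is the familiar reason why central differences gain an order of accuracy (see, e.g., [2]). Clearing the denominator of a minimized ratio is the basic device of fractional programming [4]. From [6] we keep the induction on the degree, and the splitting of the error into a Taylor remainder and errors in the coefficients. No result of [6] is assumed.

The theorems are numbered as in [6] and arranged as follows.

Section 2 states LGA and proves Theorem 1, which needs a hypothesis that is only tacit in [6].

Section 3 proves Theorems 2 and 3 on the recursive procedure.

Section 4 proves the main theorem. That proof is independent of Sections 2 and 3.

## 2 LGA: leaps and inflection points

Fix $a<b$ and a step $h>0$. The problem is
$$f(x)\to\min_{x\in[a,b]}.$$
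Maxima are found by replacing $f$ with $-f$. Arithmetic is exact. The last step may pass $b$, so $f$ is taken to be defined on $[a,b+h]$.

**Leap Gradient Algorithm [6].**

- **STEP 0.** Start at $x_0=a$.
- **STEP 1.** If $x_k\ge b$, return $b$. Otherwise, if $f(x_k+h)\le f(x_k)$, put $x_{k+1}=x_k+h$ and repeat STEP 1. In the remaining case go to STEP 2.
- **STEP 2.** Find a minimizer $x_k^\star$ on $[x_k,b]$ of the slope
$$q(z)=\frac{f(z)-f(x_k)}{z-x_k},\qquad q(x_k)=f'(x_k).$$
If $f(x_k^\star)<f(x_k)$, *leap* to $x_{k+1}=x_k^\star$ and go to STEP 1. Otherwise return $x_k$.

The iterates move strictly to the right, and the values $f(x_k)$ never increase.

**Theorem 1.** *Let $f$ be continuous on $[a,b]$ and twice continuously differentiable on $(a,b)$. If a leap satisfies $a<x_k$ and $x_k+h<x_k^\star<b$, then $f''$ has at least two zeros in $(x_{k-1},x_k^\star)$.*

**Proof.** Put $w=x_k^\star$. Since $q'(w)=0$, we have $f'(w)=q(w)<0$. Since $f(x_k+h)>f(x_k)>f(w)$, the secant over $[x_k+h,w]$ has slope less than $q(w)$. The mean value theorem on $[x_{k-1},x_k]$, $[x_k,x_k+h]$ and $[x_k+h,w]$ therefore gives $\alpha<\beta<\gamma<w$ with
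$$f'(\alpha)\le 0<f'(\beta),\qquad f'(\gamma)<f'(w)<0 .$$
So $f'$ has a positive local maximum in $(\alpha,\gamma)$ and a negative local minimum in $(\beta,w)$. **Q.E.D.**

The statement in [6] omits the condition $x_k+h<x_k^\star$, although the proof there uses it. The condition cannot be dropped.

**Example 1.** Take $f(x)=x(x-1)^2(x+11)-220x$ on $[-5,5]$, with $h=5$. The values at $-5,0,5$ are $20,0,180$, so STEP 2 is entered at $x_1=0$. There $q(z)=(z-1)^2(z+11)-220$, and LGA leaps to $1$. But $f''(x)=12x^2+54x-42$ is negative at $-5$ and positive at $1$, so it has only one zero in $(-5,1]$.

## 3 The recursive procedure and polynomial extrema

Recursive LGA obtains $x_k^\star$ by calling itself on $q$ over $[x_k,b]$, with the same $h$. For a polynomial of degree at most one it returns the better endpoint. This is the procedure of [6, §3]. The variant with a leap counter in [6, §4] is not considered here.

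The slope $q$ of $f$ at a point $x$ is a mean of $f'$, namely $q(z)=\int_0^1f'(x+t(z-x))\,dt$. Hence, for $f\in C^{m+1}$,
$$q^{(m)}(z)=\int_0^1t^m f^{(m+1)}(x+t(z-x))\,dt. \tag{1}$$

**Theorem 2.** *Let $n\ge1$, $f\in C^n[a,b]$ and $f^{(n)}\ge0$. After $n-1$ recursive steps, the function to be minimized attains its minimum at the left endpoint, so no further recursion is needed.*

**Proof.** By (1), $f^{(m+1)}\ge0$ implies $q^{(m)}\ge0$. After $n-1$ steps the first derivative is nonnegative. **Q.E.D.**

**Theorem 3.** *Let $p$ be a polynomial of degree at most $n$, where $n\ge1$. Recursive LGA stops after finitely many steps, and its output $\hat x$ satisfies*
$$p(\hat x)\le\min_{[a,b]}p+2nKh,\qquad K=\max_{1\le m\le n}\frac{(b-a)^{m-1}}{m!}\max_{[a,b+h]}|p^{(m)}| .$$

**Proof.** Each recursive call lowers the degree. In every call, the iterates below $b$ increase through the finite set of points $a+ih<b$, $i=0,1,\dots$. So the procedure stops.

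After rescaling the variable, it suffices to prove the bound when $b-a\le1$ and $K$ is any number with $|p^{(m)}|\le m!\,K$ on $[a,b+h]$ for all $m\ge1$. By (1), each recursive call inherits these conditions. We use induction on $n$. For degree at most one the output is exact.

Let $z$ be a global minimizer, and put $\delta=(2n-1)Kh$. It is enough to find one iterate with value at most $p(z)+\delta$, because the values never increase and $\hat x$ is within $h$ of the last iterate.

Let $x$ be the last iterate with $x\le z$. If $z-x\le h$, then $x$ will do. Otherwise STEP 2 was entered at $x$. Thus $q(x+h)>0$, and by induction the recursive call returned a point $y$ with
$$q(y)\le q(z)+\delta-Kh .$$

If LGA leaps, then $y>z$ and $q(y)<0$. So $y$ will do:
$$p(y)-p(x)=(y-x)q(y)\le(z-x)q(y)\le p(z)-p(x)+\delta .$$

If LGA stops, then either $q(y)\ge0$, or $y=x$ and $q(y)\ge q(x+h)-Kh>-Kh$. In both cases $q(z)\ge-\delta$. Hence $p(z)-p(x)=(z-x)q(z)\ge-\delta$, and $x$ will do. **Q.E.D.**

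Theorem 3 of [6] does not say how accuracy is measured. Accuracy $h$ in the argument also holds, once $h$ is small.

**Corollary.** *For fixed $p$ and $[a,b]$ and all sufficiently small $h$, the output $\hat x$ is within $h$ of a global minimizer.*

**Proof.** We may assume $\deg p\ge2$. Every iterate $y\in(a,b)$ satisfies $p(y-h)\ge p(y)$. After a descent step this is the rule of STEP 1. After a leap from $x$ we have $y\ge x+h$, $q(y)<0$ and, by induction on the degree, $q(y-h)\ge q(y)$. Hence
$$p(y-h)-p(x)=(y-h-x)q(y-h)\ge(y-x)q(y)=p(y)-p(x).$$
An interior output also satisfies $p(\hat x+h)>p(\hat x)$, so $p'$ vanishes within $h$ of it. Thus $\hat x$ is always within $h$ of a point $c$ of the finite set consisting of $a$, $b$ and the zeros of $p'$ in $[a,b]$. Theorem 3 gives $p(c)\le\min p+(2n+1)Kh$. For small $h$ this forces $p(c)=\min p$. **Q.E.D.**

**Example 2.** Let $0<h<1/2$ and $p(x)=x^2(1-x)-hx/2$ on $[0,1]$. The successive slopes at $0$ are $q(x)=x(1-x)-h/2$ and $1-x$. Since $p(h)>p(0)$, $q(h)>q(0)$ and $q(1)=q(0)$, the output is $0$. The unique minimizer is $1$, and $p(0)-p(1)=h/2$. So the order $h$ in Theorem 3 is sharp, and the threshold for $h$ in the Corollary must depend on $p$.

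## 4 The error formula for a real analytic function

To minimize $f$ on $[-1,1]$, the method of [6] minimizes the polynomial
$$P_f^n(x)=\sum_{j=0}^n\frac{x^j}{j!}D_h^jf(0),\qquad\text{where}\quad D_hg(y)=\frac{g(y+h)-g(y-h)}{2h}.$$
Its definition uses values of $f$ in $[-nh,nh]$. We shall use Taylor's formula: for $\varphi\in C^{N+1}[0,1]$,
$$\varphi(1)=\sum_{m=0}^N\frac{\varphi^{(m)}(0)}{m!}+\int_0^1\frac{(1-t)^N}{N!}\varphi^{(N+1)}(t)\,dt. \tag{2}$$

**Theorem 4 (main theorem).** *Let $f$ be real analytic, or merely of class $C^{n+2}$, on an interval containing $x$ and $[-nh,nh]$. Then*
$$
\begin{aligned}
f(x)-P_f^n(x)={}&\int_0^1f^{(n+1)}(tx)\,x^{n+1}\frac{(1-t)^n}{n!}\,dt\\
&-\sum_{j=1}^nx^j\int_0^1\frac{(1-t)^{j+1}}{j!\,(j+1)!}\Big(\frac d{dt}\Big)^{j+2}\big(t^jD_{th}^jf(0)\big)\,dt .
\end{aligned}
$$

**Proof.** Fix $1\le j\le n$ and put $\varphi(t)=t^jD_{th}^jf(0)$. The factor $t^j$ clears $t$ from the denominators. So $\varphi$ is a linear combination of the functions $f(kht)$, $|k|\le j$, and belongs to $C^{j+2}[0,1]$.

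The difference $D_hg(y)$ is the mean of $g'(y+hu)$ over $u\in[-1,1]$. Apply this $j$ times, with step $th$. Writing $\langle\cdot\rangle$ for the mean over $[-1,1]^j$ and $S=u_1+\dots+u_j$, we get
$$\varphi(t)=t^j\big\langle f^{(j)}(thS)\big\rangle=f^{(j)}(0)\,t^j+O(t^{j+2}), \tag{3}$$
because $\langle S\rangle=0$. Hence (2), with $N=j+1$, reads
$$D_h^jf(0)=f^{(j)}(0)+\int_0^1\frac{(1-t)^{j+1}}{(j+1)!}\varphi^{(j+2)}(t)\,dt .$$
Multiply by $x^j/j!$, sum over $j$ and add $f(0)$. The left side becomes $P_f^n(x)$. Subtracting this from (2) for $t\mapsto f(tx)$, with $N=n$, gives the formula. **Q.E.D.**

**Remark.** In [6], analyticity on $[-1,1]$ is defined by uniform convergence of the Maclaurin series there. Read literally, this allows a singularity at $\pm1$, which matters only if $|x|=1$ or $nh=1$. The same proof then works with improper integrals, because (2) holds for every power series $\varphi$ that converges at $1$.

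To see this, integrate by parts over $[0,r]$. The boundary terms at $r$ are $(1-r)^m\varphi^{(m)}(r)/m!$, for $0\le m\le N$. By Abel's theorem on nontangential limits, the maximum of $|\varphi-\varphi(1)|$ on the complex disc $|t-r|\le(1-r)/2$ tends to $0$ as $r\to1$. So the term with $m=0$ tends to $\varphi(1)$, and by Cauchy's estimates the others tend to $0$.

The proof also gives an explicit rule for choosing $h$. Put $M_m=\max_{[-nh,nh]}|f^{(m)}|$. Since $\langle S\rangle=0$ and $\langle S^2\rangle=j/3$, the first equality in (3) yields
$$|D_h^jf(0)-f^{(j)}(0)|\le\frac{jh^2}{6}M_{j+2}. \tag{4}$$
Suppose that the Maclaurin series of $f$ converges to $f$ uniformly on $[-1,1]$, and let $\varepsilon>0$. The procedure of [6] then takes the following form.

**LGA for an analytic function, with explicit bounds.**

- **Step 1.** Choose $n\ge1$ so that the Maclaurin polynomial of order $n$ is within $\varepsilon/2$ of $f$ on $[-1,1]$.
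- **Step 2.** Choose $h<1/n$ so that
$$\frac{h^2}{6}\sum_{j=1}^n\frac{M_{j+2}}{(j-1)!}\le\frac\varepsilon2\qquad\text{and}\qquad 2nKh\le\varepsilon,$$
where $K$ is the constant of Theorem 3 for $P_f^n$ on $[-1,1]$.
- **Step 3.** Run recursive LGA on $P_f^n$ with step $h$, and let $\hat x$ be its output.

Every sufficiently small $h$ passes Step 2, because by (4) the coefficients of $P_f^n$, and hence $K$, stay bounded as $h\to0$. Steps 1 and 2 give $|f-P_f^n|\le\varepsilon$ on $[-1,1]$. Theorem 3 then gives
$$f(\hat x)\le\min_{[-1,1]}f+3\varepsilon .$$
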